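# Conditional Superlinear Lower Bounds for Normalizing Weighted Finite-state Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic weighted finite-state machine with $E$ transitions can be normalized with $O(E)$ operations. With cycles, normalization is a sparse linear system, and no near-linear algorithm is known whose operation count is independent of the weights. This work gives evidence that none exists among algorithms built from arithmetic operations, comparisons and coin flips. We show that any such algorithm yields circuits that compute, in the limit, a block of the Hessian of an arbitrary low-degree circuit. Three lower bounds follow, each assuming the border-circuit version of a standard hypothesis. The $k$-cycle hypothesis rules out $O(E^{1.48})$ operations. The hyperclique hypothesis rules out $O(E^{5/4-\eta})$ for every $\eta>0$. Exponential hardness of the permanent rules out $O(E^{1+\delta})$ for some $\delta>0$. The bounds also hold for approximating the normalization constant within any fixed factor, for deciding whether it is finite, and for exactly solving well-conditioned Laplacian systems.

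## 1 Introduction

Probabilistic inference with a weighted finite-state machine (WFSM) starts from its normalization constant $Z$. For an acyclic machine, the forward algorithm finds $Z$ in linear time. For a cyclic machine with $N$ states and $E$ transitions, elimination takes $O(N^3)$ operations (Lehmann, 1977) and Krylov methods take $O(NE)$ (Wiedemann, 1986; see Kelner, 2026, for bit complexity). Zmigrod et al. (2021) show that, once the closure of the transition matrix is known, derivatives of $Z$ of any fixed order cost a constant per entry. Their Hessian algorithm is optimal for dense machines. For sparse machines, even the cost of $Z$ itself is unknown.

This paper asks whether cycles are inherently expensive. Near-linear algorithms exist if the cost may depend on the accuracy and the conditioning (Spielman and Teng, 2004; Ahmadinejad et al., 2019). We study algorithms whose operation count, like that of the forward algorithm, depends only on the graph.

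Existing hardness results for sparse systems restrict the algorithm to matrix–vector products (Dereziński et al., 2026) or reduce from other linear-algebra problems (Kyng and Zhang, 2017; Bafna and Vyas, 2021). The closest work is that of Andrews (2022), who uses a degeneration of Andrews and Forbes (2022) to show that every multiple of the dense determinant is as hard as matrix multiplication. This gives no polynomially superlinear bound if the exponent of matrix multiplication is two. To our knowledge, no such bound for sparse systems has been derived from cycle counting, hypercliques or the permanent.

We prove a converse to the observation of Zmigrod et al.: normalizing cyclic machines is as hard as computing Hessians. An algorithm for $Z$ must compute a multiple of a determinant. The other factor is unknown and may have exponential degree. Our main step removes it at a cost that does not depend on that degree (§3). We then derive the three lower bounds (§4). The first is tight for machines whose cycles can be broken by deleting at most $E^{0.485}$ states: one forward pass per deleted state is optimal up to a factor $E^{o(1)}$.

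The reduction is unconditional, but the lower bounds are not. Their hypotheses concern limits of arithmetic circuits and are not known to follow from the usual Boolean hypotheses. Our model excludes rounding, square roots and bit operations, and we do not reach the quadratic upper bound.

## 2 Weighted Finite-State Machines

In this section we fix the model and connect it to multiples of a determinant.

**Definition 1.** A **topology** $G$ is a directed multigraph of states and transitions. A WFSM on $G$ gives each transition $e$ a weight $w_e>0$. Let $W_{ij}$ be the total weight of the transitions from $i$ to $j$. For fixed nonzero, nonnegative start and end vectors $\alpha$ and $\omega$, the **normalization constant** is
$$Z=\alpha^\top\sum_{k\ge0}W^k\,\omega .$$
The **feedback number** of $G$ is the fewest states whose deletion leaves $G$ acyclic.

Transition symbols play no role here. If $G$ is strongly connected, then $Z$ is finite exactly when the spectral radius $\rho(W)$ is below 1, and then $Z=\alpha^\top(I-W)^{-1}\omega$. We write $F_G=\det(I-W)$, a polynomial in the weights.

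**Definition 2.** An algorithm of **cost** $c$ is a tree of depth at most $c$. Each node applies $+,-,\times$ or $\div$ to inputs, real constants or earlier values, tests a sign, or flips a coin. It never divides by zero on a valid input. A **solver** has one algorithm for each strongly connected topology, which performs one of the following tasks with probability at least $2/3$:

- **(a)** for all positive weights, decide whether $Z$ is finite;
- **(b)** for all positive weights with $Z$ finite, approximate $Z$ within a factor that depends only on $G$;
- **(c)** on some set of weights of positive measure with $Z$ finite, output $Z$.

A **Laplacian solver** has one algorithm for each symmetric sparsity pattern. It solves $Ax=b$ exactly whenever $A$ is symmetric and strictly diagonally dominant, has positive diagonal and negative off-diagonal entries on the pattern, and has condition number at most 2. For it, $E$ counts nonzero entries.

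Any exact method for sparse linear systems gives a solver of type (c). With feedback number $f$, all three tasks cost $O(fE+f^3)$. We run one forward pass from each deleted state and apply elimination to the resulting $f\times f$ matrix.

**Circuits and their limits.** For a tuple $g$ of complex polynomials, $L(g)$ is the size of the smallest circuit for $g$ with gates $+,-,\times$ and arbitrary constants. The **border complexity** $\underline L(g)$ is the least $s$ such that $g$ is a coefficientwise limit of tuples with $L\le s$. We use four standard facts (Bürgisser et al., 1997).

1. A limit of tuples with $\underline L\le s$ has $\underline L\le s$.
2. Both $L$ and $\underline L$ are subadditive under composition.
3. Adding the gradient of a polynomial increases either measure by a constant factor (Baur and Strassen, 1983).
4. Truncating a polynomial to degree $D$ increases $L$ by a factor $O(D^2)$.

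**Definition 3.** For $F\ne0$, let $M(F)$ be the least border complexity of a nonzero multiple of $F$. Define
$$T(E,f)=E+\max_G M(F_G),$$
where $G$ ranges over strongly connected topologies with at most $E$ transitions and feedback number at most $f$. Let $T(E)=T(E,\infty)$.

**Lemma 1.** *Let $F$ have $p$ variables, and let $\varphi(y)$ be a tuple of polynomials with $F(\varphi(y))\neq0$. Then $M(F(\varphi(y)))\le M(F)+L(\varphi)+p+1$.*

*Proof.* Let $P=FH$ attain $M(F)$. Choose a constant vector $u$ such that $H(\varphi(y)+\varepsilon u)$ is a nonzero polynomial in $y$ and $\varepsilon$. Let $\varepsilon^rH_0(y)$ be its lowest term in $\varepsilon$. Then $\varepsilon^{-r}P(\varphi(y)+\varepsilon u)\to F(\varphi(y))H_0(y)$ as $\varepsilon\to0$. ∎

**Lemma 2.** *A solver of cost $c(E)$ on topologies with at most $E$ transitions and feedback number at most $f$ gives $T(E,f)\le E+4c(E)$. A Laplacian solver of cost $c(E)$ gives $T(E)=O(E+c(CE))$ for an absolute constant $C$.*

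*Proof.* See App. A.1. ∎

Passing from a decision tree to a polynomial that vanishes on the decision boundary is a classical device (e.g., Bürgisser et al., 1991). It remains to bound $T$ from below.

## 3 Recovering the Hessian from a Solver

In this section we close an acyclic machine into a cyclic one, remove the unknown factor, and extend the result to arbitrary circuits.

### 3.1 Closing an Acyclic Machine

Take an acyclic topology with $n$ designated input states and $n$ designated output states. Its **transfer matrix** $J$ has as entry $J_{ij}$ the total weight of the paths from input $i$ to output $j$. This is a block of the Hessian of its normalization constant with respect to the start and end weights. Let $Y$ be an $n\times n$ matrix of new variables.

**Lemma 3.** *Suppose the acyclic topology has $E$ transitions, with weights given by polynomials $\varphi(y)$. Then*
$$M\big(\det(Y-J(y))\big)\le T(E+3n^2,\,n)+O\big(L(\varphi)+E+n^2\big).$$

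*Proof.* Add states $s_1,\dots,s_n$. Add transitions from $s_i$ to input $i$, from output $j$ to $s_j$, and from every $s_i$ to every $s_j$. Let $G$ be the strongly connected component of the new states. It contains every input–output path, and its feedback number is at most $n$.

Substitute $\varphi(y)$ for the old weights, $(I-Y)_{ij}$ for the weight of $s_i\to s_j$, and 1 for the remaining weights. The acyclic part has determinant 1, so taking the Schur complement turns $F_G$ into $\det(Y-J(y))$. Now apply Lemma 1. ∎

### 3.2 Removing the Unknown Factor

We must recover $J$ from an arbitrary multiple of $\det(Y-J(y))$. General factoring results have an overhead polynomial in the degree of the factor (Bürgisser, 2004). That degree is at least $n$ here, so the overhead would erase the gain we are after. We instead expand around the set $Y=J(y)$, where all $n$ singular values vanish at once.

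For a polynomial $R$ in the entries of an $n\times n$ matrix $X$, define the $n^2\times n^2$ matrix
$$K_R=R\,\nabla^2R-\nabla R\,\nabla R^\top .$$

**Lemma 4.** *If $R$ is a nonzero multiple of $\det X$, then $K_R(X_0)$ is invertible for some $X_0$.*

*Proof.* Let $\Delta_p$ be the leading $p\times p$ minor of $X$. We use Proposition 3.5 of Andrews and Forbes (2022), in the form of Proposition 2.10 of Andrews (2022). It provides invertible linear substitutions $\ell_\varepsilon$ and nonzero scalars $c_\varepsilon$ such that, as $\varepsilon\to0$,
$$c_\varepsilon R(\ell_\varepsilon(X))\to H=\prod_i\Delta_{\sigma_i},\qquad \sigma_1=n .$$
The identity $\det K_R=0$ is preserved by such substitutions, by scaling and by limits. So it suffices to show that $K_H(I)$ is invertible.

This matrix is the Hessian of $\log H$ at $I$. The quadratic part of $\log H(I+X)$ is
$$-\tfrac12\sum_{p,q}\lambda_{\max(p,q)}X_{pq}X_{qp},\qquad \lambda_p=|\{i:\sigma_i\ge p\}| .$$
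Every $\lambda_p$ is at least 1, so this form is nondegenerate. ∎

Let $\mathrm{MM}(p,t)$ be the circuit size needed to multiply a $p\times p$ matrix by a $p\times t$ matrix.

**Theorem 1.** *Let $J(y)$ be an $n\times n$ matrix of polynomials of degree at most $d$ in $m$ variables, where $d\ge1$. Put $s=M(\det(Y-J(y)))+m+n^2$. For $t$ disjoint sets of variables $y^1,\dots,y^t$,*
$$\underline L\big(J(y^1),\dots,J(y^t)\big)=O\big(d^2\,t\,s+d\,\mathrm{MM}(n^2,t)\big).$$

*Proof.* Let $P(Y,y)$ be a nonzero multiple of $\det(Y-J(y))$ of least border complexity. The pair $(P,\nabla_YP)$ has border complexity $O(s)$.

*Choice of constants.* The polynomial $Q(X,y)=P(X+J(y),y)$ is a nonzero multiple of $\det X$. Let $Q_r$ be its lowest nonzero homogeneous part in $X$, of degree $r$. Since $\det X$ is homogeneous, it divides $Q_r$. Choose $y_0$ such that $R(X)=Q_r(X,y_0)$ is nonzero. By Lemma 4, choose $X_0$ such that $K=K_R(X_0)$ is invertible. Write
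$$J(y_0+z)=J_0+J_1(z)+\dots+J_d(z),$$
with $J_j$ homogeneous of degree $j$. The matrix $J_0$ is constant. We compute $J_1,\dots,J_d$ in this order.

*One more order.* Suppose $J_1(z),\dots,J_{j-1}(z)$ are available. For nonzero constants $\delta$ and $\varepsilon$, evaluate $P$ and $\nabla_YP$ at
$$y=y_0+\delta\varepsilon z,\qquad Y=\sum_{i<j}(\delta\varepsilon)^iJ_i(z)+\delta^jX_0 .$$
The terms of order below $j$ cancel in $Y-J(y)$, which leaves
$$Y-J(y)=\delta^j\big(X_0-\varepsilon^jJ_j(z)+O(\delta)\big).$$
Now $P(Y,y)=Q(Y-J(y),y)$, and likewise $\nabla_YP=\nabla_XQ$ at these arguments. As $\delta\to0$, only $Q_r$ survives, and its second argument tends to $y_0$. Hence
$$\delta^{-jr}P\to R\big(X_0-\varepsilon^jJ_j(z)\big),\qquad \delta^{-j(r-1)}\nabla_YP\to(\nabla R)\big(X_0-\varepsilon^jJ_j(z)\big).$$
Call these limits $R_\varepsilon$ and $R'_\varepsilon$. Viewing matrices as vectors of length $n^2$, Taylor expansion gives
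$$\varepsilon^{-j}\big(R_\varepsilon\,\nabla R(X_0)-R(X_0)\,R'_\varepsilon\big)\to K\,J_j(z)\qquad(\varepsilon\to0).$$
All these limits are coefficientwise limits of polynomials in $z$. So appending $KJ_j(z)$ to the tuple already computed increases its border complexity by $O(s+dn^2)$.

*Decoding.* Perform this step for each of the $t$ sets of variables. The constant matrix $K$ is the same for all of them, so one multiplication by $K^{-1}$ recovers all $t$ copies of $J_j$. It costs $\mathrm{MM}(n^2,t)$.

After $d$ steps, we add up the homogeneous parts and substitute $z=y-y_0$. ∎

The degree of $P$ affects only the constants in these circuits, not their size.

### 3.3 Hessians of Arbitrary Circuits

Automatic differentiation turns any circuit into an acyclic machine (Bauer, 1974), so Theorem 1 applies well beyond WFSMs.

**Theorem 2.** *Let $g(u,v,y)$ have degree at most $D$ and $m$ variables in total, where $u$ and $v$ have $n$ entries each. Let $J_{ij}(y)=\partial^2g/\partial u_i\partial v_j$ at $u=v=0$. For an absolute constant $C$,*
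$$\underline L(J)=O\Big(D^2\big(T(C(D^2\underline L(g)+n^2))+m+n^4\big)\Big).$$

*Proof.* Let $s=\underline L(g)$. Write $g$ as a limit of polynomials of circuit size $s$, and truncate them to degree $D$. They still converge to $g$, and their Hessian blocks converge to $J$. So we may assume $L(g)=O(D^2s)$.

Take a circuit of size $O(D^2s)$ for $\nabla_vg$. Create a state for each input and each gate, and a transition from each argument of a gate to that gate. Weight the transition by the partial derivative of the gate with respect to that argument, at $u=v=0$. Each weight is $\pm1$ or a value in the circuit, so all weights together cost $O(D^2s)$.

By the chain rule, the transfer matrix from the inputs $u_i$ to the outputs $\partial g/\partial v_j$ is $J(y)$. Its degree in $y$ is at most $D$. Apply Lemma 3 and then Theorem 1 with $t=1$, using $\mathrm{MM}(n^2,1)=O(n^4)$. ∎

## 4 Lower Bounds

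In this section we apply the reduction to three counting problems. Each hypothesis says that a familiar polynomial has no small circuits, even in the limit. If one fails, small circuits with complex constants solve the associated counting problem up to a final rounding.

### 4.1 An $E^{1.48}$ Bound from Cycles

The polynomial $\operatorname{tr}W^k$ sums the closed walks of length $k$. One forward pass per state computes it in $O(kE^2)$ operations. The $k$-cycle hypothesis (Ancona et al., 2019; see also Lincoln et al., 2018) says that the exponent 2 cannot be improved uniformly in $k$. We use the following version.

**Hypothesis C.** *For every $\eta>0$ there is a $k$ such that $\underline L(\operatorname{tr}W^k)$ is not $O(m^{2-\eta})$ over topologies with $m$ transitions.*

**Theorem 3.** *Assume Hypothesis C, and let $0<a\le0.485$ and $\eta>0$. No solver has cost $O(E^{1+a-\eta})$, even on topologies with feedback number at most $E^a$. In particular, no solver or Laplacian solver has cost $O(E^{1.48})$.*

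*Proof.* We may assume $\eta<a$. By Lemma 2, it suffices to refute $T(E,E^a)=O(E^{1+a-\eta})$. Suppose this bound holds, and fix $k$.

Take a topology with $m$ transitions and no isolated states. Let $n=\lceil m^a\rceil$ and $t=\lceil2m/n\rceil$. Label its states by distinct pairs $(\beta,i)\in[t]\times[n]$. Unroll it into $k+1$ layers. Connect input $i$ to every state $(\beta,i)$ of the first layer, and every state $(\beta,i)$ of the last layer to output $i$.

This acyclic topology has $O(m)$ transitions. Its transfer matrix $J$ has degree at most $k+2$ in their weights. Lemma 3 gives $M(\det(Y-J))=O(m^{1+a-\eta})$.

We evaluate $J$ at $t$ points. At point $\beta$, the layers carry the weights of $W$. The connecting transitions have weight 1 for states labeled $(\beta,\cdot)$ and weight 0 otherwise. The $t$ traces then sum to $\operatorname{tr}W^k$. By Theorem 1,
$$\underline L(\operatorname{tr}W^k)=O\big(m^{2-\eta}+\mathrm{MM}(n^2,t)\big).$$

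Le Gall (2012) proves $\mathrm{MM}(p,p^{0.5302})=O(p^{2.0604})$. Since $1-a\ge1.0604a$, we can split the $t$ columns into groups of about $(n^2)^{0.5302}$. This gives
$$\mathrm{MM}(n^2,t)=O(t\,n^{3.0604})=O(m^{1+2.0604a})=O(m^{1.9993}).$$
The saving in the exponent is independent of $k$, contradicting Hypothesis C. ∎

With $f=E^a$, the upper bound of §2 is $O(E^{1+a})$, so the exponent in Theorem 3 is *optimal* for these topologies. If $\mathrm{MM}(p,\sqrt p)=p^{2+o(1)}$, the same proof covers every $a<1/2$ and rules out $O(E^{3/2-\eta})$. Essayag and Zabokritskiy (2026) report that bound as a recent theorem of Uznański. We do not rely on it.

### 4.2 An $E^{5/4}$ Bound from Hypercliques

The hyperclique polynomial is
$$H_{k,q}=\sum_{c\in[q]^k}\ \prod_{i<j<l}x^{ijl}_{c_ic_jc_l}.$$
The hyperclique hypothesis (Lincoln et al., 2018) says that enumeration is essentially optimal for finding hypercliques.

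**Hypothesis H.** *For all $k\ge4$ and $\eta>0$, $\underline L(H_{k,q})$ is not $O(q^{k-\eta})$.*

**Theorem 4.** *Assume Hypothesis H. For every $\eta>0$, no solver or Laplacian solver has cost $O(E^{5/4-\eta})$.*

*Proof.* See App. A.2. ∎

### 4.3 A Superlinear Bound from the Permanent (and Beyond)

The preceding hypotheses assert exact exponents. Our last bound needs only some exponential hardness. Let $\mathrm{per}_\ell$ be the $\ell\times\ell$ permanent. The next hypothesis is the border analog of its exponential-time hardness (Dell et al., 2014).

**Hypothesis P.** *There is a $c>0$ such that $\underline L(\mathrm{per}_\ell)$ is not $O(2^{c\ell})$.*

**Theorem 5.** *Suppose there is a solver or a Laplacian solver of cost $c(E)$.*

1. *If $c(E)=O(E^{1+1/k^2})$ for an integer $k\ge1$, then $\underline L(\mathrm{per}_\ell)=O(2^{22\ell/k})$.*
2. *If $c(E)=E(\log E)^{O(1)}$, then $\underline L(\mathrm{per}_\ell)=2^{O(\ell^{2/3}\log\ell)}$.*

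*In particular, under Hypothesis P there is a $\delta>0$ such that no solver or Laplacian solver has cost $O(E^{1+\delta})$.*

We write the permanent as a derivative of order $2k^2$ of a small circuit and apply Theorem 2 repeatedly. Iterating a hypothetical linear-time algorithm to obtain a subexponential one is an idea that Salamon and Wehar (2022) use for satisfiability.

*Proof.* Pad with an identity block so that the matrix has size $kb$, where $b=\lceil\ell/k\rceil$. Split its rows into groups $I_1,\dots,I_k$ and its columns into groups $I'_1,\dots,I'_k$, each of size $b$. For a row set $S$ and a column set $S'$, let $\pi(S,S')$ be the permanent of the submatrix they select. It is 1 if both sets are empty and 0 if their sizes differ.

For each $(p,q)\in[k]^2$, introduce vectors $u^{pq}$ and $v^{pq}$ indexed by pairs $S\subseteq I_p$, $S'\subseteq I'_q$. Each has $n=4^b$ entries. Define
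$$U_p=\sum\ \prod_{q=1}^k\pi(S_q,S'_q)\,u^{pq}_{S_q,S'_q},\qquad V_q=\sum\ \prod_{p=1}^k v^{pq}_{S_p,S'_p}.$$
In $U_p$, the sets $S_q$ partition $I_p$ and the sets $S'_q\subseteq I'_q$ are arbitrary. In $V_q$, the sets $S'_p$ partition $I'_q$ and the sets $S_p\subseteq I_p$ are arbitrary. Parts may be empty.

The polynomial $g_0=\prod_pU_p\prod_qV_q$ is linear in each of the $2k^2$ vectors and has degree at most $D=kb+2k^2$. Laplace expansion and dynamic programming over subsets compute it with $O(k^2b\,4^b)$ gates.

For each pair $(p,q)$ in turn, apply the operator $\sum_i\partial^2/\partial u^{pq}_i\partial v^{pq}_i$. This gives polynomials $g_1,\dots,g_{k^2}$. The last one is
$$\sum\ \prod_{p,q}\pi(S_{pq},S'_{pq}),$$
where $(S_{pq})_q$ partitions $I_p$ for each $p$, and $(S'_{pq})_p$ partitions $I'_q$ for each $q$. This is the permanent, because a permutation splits uniquely into bijections from $S_{pq}$ to $S'_{pq}$.

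Each $g_{i+1}$ is the trace of an $n\times n$ Hessian block of $g_i$, so Theorem 2 applies. Choose $s_0=\ell^{O(1)}256^b$ to exceed $L(g_0)$, the number of variables and $n^4$.

In case 1, Lemma 2 and Theorem 2 give $\underline L(g_i)\le s_i$, where $s_{i+1}=\ell^{O(1)}s_i^{1+1/k^2}$. Since $k$ is fixed and $(1+1/k^2)^{k^2}<e$, the final size is at most $\ell^{O(1)}2^{8eb}=O(2^{22\ell/k})$.

In case 2, take $k=\lceil\ell^{1/3}\rceil$. As long as $s_i\le2^\ell$, we can take $s_{i+1}=\ell^{O(1)}s_i$. The final size is $\ell^{O(k^2)}256^b=2^{O(\ell^{2/3}\log\ell)}$, so this condition holds throughout for large $\ell$. ∎

## 5 Conclusion

We have shown that normalizing cyclic WFSMs is as hard, in border complexity, as computing Hessian blocks of low-degree circuits. Under any one of three hypotheses, no algorithm in our model normalizes sparse machines, or even decides whether they can be normalized, in near-linear time. The same holds for exact Laplacian solving, so under these hypotheses near-linear Laplacian algorithms in this model cannot be made exact.

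Two gaps remain. Theorem 1 places $n^2$ free weights in the machine, so this approach cannot pass $E^{3/2}$, while the best upper bound is quadratic. It also takes limits, and removing them would let the bounds rest on ordinary circuit hypotheses.

## A Proofs

### A.1 Proof of Lemma 2

Let $G$ be strongly connected with $E\ge1$ transitions, and write $F=F_G$.

*Irreducibility.* The polynomial $F$ is affine in each weight and has constant term 1. Suppose $F=F_1F_2$, where both factors have constant term 1. The factors then use disjoint sets of variables.

Setting all weights outside a simple cycle $\gamma$ to zero leaves $1-\prod_{e\in\gamma}w_e$, which is irreducible. So one factor contains all the weights of $\gamma$, together with this monomial. Suppose two simple cycles through a common state belonged to different factors. Then $F$ would contain a monomial with two transitions leaving that state, which a determinant cannot. By strong connectivity, all weights lie in one factor. Hence $F$ is irreducible.

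*The critical set.* Let $\Sigma=\{w>0:\rho(W)=1\}$. By the Perron–Frobenius theorem, $F$ vanishes on $\Sigma$. Moreover, for $w\in\Sigma$, the value of $Z$ at $(1-\varepsilon)w$ is finite and tends to infinity as $\varepsilon\downarrow0$.

Every ray in the positive orthant meets $\Sigma$, so $\Sigma$ has dimension $E-1$. If $F$ does not divide a polynomial $P$, their common zeros have dimension at most $E-2$. Therefore every polynomial that vanishes on $\Sigma$ is a multiple of $F$.

*Clearing denominators.* Consider an algorithm of cost $c$, and discard the nodes that no valid input reaches. Represent each value by a numerator and a denominator, updated by the usual rules for fractions. Each operation takes at most four gates. Let $\mathcal P$ be the finite set of nonzero polynomials that arise. Each has $L\le4c$, so it suffices to find a multiple of $F$ in $\mathcal P$.

*Tasks (a) and (b).* Suppose there is no such multiple. Since $F$ is irreducible, it does not divide the product of $\mathcal P$. So some $w\in\Sigma$ is a zero of no member of $\mathcal P$.

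Near $w$, every sign test has a constant outcome and every computed value is bounded, whatever the coins. In task (a), the algorithm has the same output distribution at $(1-\varepsilon)w$ and $(1+\varepsilon)w$ for small $\varepsilon$, although the answers differ. In task (b), its output stays bounded at $(1-\varepsilon)w$ while $Z$ tends to infinity. Both are contradictions.

*Task (c).* There are finitely many leaves, so the output $P'/P$ at some leaf equals $Z$ on a set of positive measure. Hence $PZ=P'$ as rational functions. Since $Z$ is unbounded near every point of $\Sigma$, the denominator $P$ vanishes on $\Sigma$. It is therefore a multiple of $F$.

*Laplacian solvers.* Let $B$ have independent variables on its diagonal and wherever $W$ is nonzero. Let $D_1$ and $D_2$ be diagonal matrices of variables, and put
$$A=\begin{pmatrix}D_1&-B\\-B^\top&D_2\end{pmatrix}.$$
This pattern has $O(E)$ nonzero entries. When $D_1$ and $D_2$ are near $I$ and the entries of $B$ are small and positive, $A$ is a valid input. These inputs contain an open set. As in task (c), some leaf computes $A^{-1}b$ as a rational function.

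With a vector $h$ of new variables, we obtain a nonzero denominator $P$ for $h^\top A^{-1}b$, of size $O(E+c(CE))$. Since $\det A^{-1}=1/\det A$, each irreducible factor of $\det A$ is a pole of some entry of $A^{-1}$. It is then a pole of $h^\top A^{-1}b$, so it divides $P$. The determinant has degree at most 2 in each variable, so it divides $P^2$.

Fix $b$ and $h$ at constants that keep $P$ nonzero. Apply Lemma 1 with $D_1=D_2=0$ and $B=I-W$, which turns $\det A$ into $\pm F^2$. A multiple of $F^2$ is a multiple of $F$. ∎

### A.2 Proof of Theorem 4

By Lemma 2, suppose that $T(E)=O(E^{5/4-\eta})$, where $0<\eta<1/4$. Lotti and Romani (1983) show that for every $\varepsilon>0$ there is a $\kappa$ with $\mathrm{MM}(p,p^\kappa)=O(p^{\kappa+1+\varepsilon})$. Fix an integer $\kappa$ that works for $\varepsilon=1/5$. Choose $g\ge2$ with $\eta(4g+1)>5/4$, and put $h=4g\kappa$ and $k=5g+h$.

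We enumerate the last $h$ coordinates of $c\in[q]^k$, which gives $t=q^h$ instances. All of them use one acyclic topology, adapted from the reduction of hypercliques to cycles by Lincoln et al. (2018).

- The layers are $\tau=0,\dots,3g$. A state in layer $\tau$ assigns values to the coordinates in $[5g]\setminus\{\tau+1,\dots,\tau+g\}$.
- States in consecutive layers are joined when they agree on their common coordinates.
- The inputs and the outputs are each indexed by the $n=q^{2g}$ assignments to the coordinates $g+1,\dots,3g$.
- An input is joined to each state of layer 0 that extends it. Each state of layer $3g$ is joined to the output that it extends.

There are $O(q^{4g+1})$ transitions, and $n^2=q^{4g}$.

Along a path, only the coordinates $g+1,\dots,3g$ are dropped and later chosen again. Their two values agree exactly when the path ends at the output with the same index as its input. The paths counted by $\operatorname{tr}J$ therefore correspond bijectively to $[q]^{5g}$.

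Each coordinate is absent from at most $g$ of the $3g+1$ layers, and the enumerated coordinates are known everywhere. So every triple of coordinates is known in some layer. Choose one such layer for each triple, and multiply its variable into the weights of the transitions leaving that layer. Each weight is then a product of a constant number of variables, and the $t$ traces sum to $H_{k,q}$.

The transfer matrix has constant degree in the transition weights. Lemma 3 and Theorem 1 give
$$\underline L(H_{k,q})=O\big(q^{\,h+(4g+1)(5/4-\eta)}+\mathrm{MM}(q^{4g},q^h)\big).$$
The first exponent is below $h+5g$ by the choice of $g$. The second term is $O(q^{h+4.8g})$ by the choice of $\kappa$. Both exponents are below $k$, contradicting Hypothesis H. ∎
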